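# Relative-Error Tensor Approximation on Most Entries from Polynomially Many Samples using Peeled Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for CP decomposition read a small part of a tensor, but their relative error guarantees concern one least-squares update and not the final approximation. This work gives a guarantee for the final approximation, with the output in tensor train (TT) format. Let $\mathcal X$ be an arbitrary real tensor with $N$ modes of size $I$, whose entries can be read adaptively. The proposed algorithm reads $I\cdot\mathrm{poly}(N,r,1/\epsilon,1/\delta)$ entries, uses polynomially many arithmetic operations in expectation, and returns a tensor train of rank $r$. For any $R\le r$, with high probability, its squared error outside a $\delta$ fraction of the entries is at most $(1+\epsilon)\frac{r+1}{r+1-R}$ times the full squared error of the best approximation of CP or TT rank $R$. Hence rank $O(R/\epsilon)$ gives $(1+\epsilon)$ relative error on most entries, for any number of modes. No incoherence, conditioning, boundedness or initial guess is assumed. Excluding some entries is necessary in general. None need be excluded if the competing approximation is incoherent or, at the price of a small additive error, if $\mathcal X$ is bounded. The main tool is an inequality that charges the error of volume sampling only to the noise that it discards.

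## 1 Introduction

Tensors with many modes arise as multi-way data and as tables of functions of many variables. A tensor with $N$ modes of size $I$ has $I^N$ entries, so it is often possible to evaluate chosen entries but not all of them. The CP decomposition (Kolda & Bader, 2009) and the TT decomposition (Oseledets, 2011) represent such a tensor with a number of parameters that is linear in $N$.

Sampled alternating least squares (ALS) tries to find a CP decomposition from few entries (Cheng et al., 2016; Larsen & Kolda, 2022; Bharadwaj et al., 2023). Our starting point is Khatri-Rao volume sampling (KRVS) (Anonymous, n.d.), which uses volume sampling for each ALS update and suggests the TT format as a further direction. The guarantees in this line of work compare one sampled update with the exact update for the same fixed factors. They do not compare the result with the best low-rank approximation of the tensor.

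We ask whether such a comparison is possible with a number of samples polynomial in $N$. One obstruction is immediate: a tensor with a single nonzero entry has rank one, and that entry cannot be found quickly. We show that a relative error bound holds for every tensor once a small fraction of the entries may be disregarded.

Let $\mathrm{OPT}_R$ be the least squared error of an approximation of TT rank at most $R$. It is no larger than the squared error of any rank $R$ CP approximation. For $1\le R\le r$, put

$$c=\frac{r+1}{r+1-R}.$$

The contributions are as follows.

1. **Volume sampling with no loss in the number of modes.** When the whole tensor can be read, one sweep of volume sampling gives a rank $r$ tensor train with expected squared error at most $c\cdot\mathrm{OPT}_R$ (Theorem 2). This is the factor known for matrices.

2. **Peeled volume sampling (PVS).** We give a substitute for volume sampling that sees only a small uniform pool of columns. It nearly retains the inequality behind the first result, on most columns of an arbitrary matrix (Theorem 3).

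3. **Relative error from few entries.** The algorithm TT-PVS reads $O(N^5r^2I\log(rN)/(\epsilon^4\delta))$ entries of an arbitrary tensor. Outside a set of expected density at most $\delta$, its expected squared error is at most $(1+\epsilon)c\cdot\mathrm{OPT}_R$ (Theorem 5, the main result). Repetition gives a high probability version (Corollary 8).

4. **Error on all entries.** The same algorithm has a bound on the full error for bounded tensors, with an additive term, and against incoherent competitors, outside an event of small probability (Theorem 9). Without such assumptions, $\Omega(1/\delta)$ entries are necessary (Proposition 10).

The output is a tensor train. It can be expanded into a CP decomposition of rank at most $r^{N-1}$, but we do not claim to find a rank $R$ CP decomposition except when $r=R=1$.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 develops the sampling tools, and Section 5 gives the tensor algorithm and its analysis. Section 6 proves the lower bound, and Section 7 concludes.

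## 2 Background

**Notations:** We write $\langle k\rangle=\{1,\dots,k\}$ and assume $N\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\dagger$ the pseudo-inverse. For a matrix $L$, put $\bar L=L\otimes\mathrm{Id}_I$. If $A$ has columns $a(y)$ and $w$ is a nonnegative function of $y$, put $\|A\|_w^2=\sum_y w(y)\|a(y)\|^2$. Empty matrices are allowed. Running times count exact real arithmetic operations, square roots and random draws.

**Definition 1 (Unfolding).** For $\mathcal X\in\mathbb R^{I\times\dots\times I}$ and $0\le n\le N$, the unfolding $X_{[n]}$ is the $I^n\times I^{N-n}$ matrix with rows indexed by *prefixes* $(i_1,\dots,i_n)$ and columns indexed by *suffixes* $(i_{n+1},\dots,i_N)$.

The matrices $LX_{[n-1]}$ and $\bar LX_{[n]}$ are rearrangements of each other, so they have the same norm.

### 2.1 Review of CP and TT approximation

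**Definition 2 (TT rank).** A tensor has TT rank at most $R$ if all its unfoldings have rank at most $R$. We define $\mathrm{OPT}_R$ as the minimum of $\|\mathcal X-\mathcal F\|^2$ over such tensors $\mathcal F$.

The minimum exists because these tensors form a closed set. If $\mathcal F$ has CP factors $A^{(1)},\dots,A^{(N)}\in\mathbb R^{I\times R}$, then

$$F_{[n]}=(A^{(1)}\odot\dots\odot A^{(n)})(A^{(n+1)}\odot\dots\odot A^{(N)})^{T},$$

where $\odot$ is the Khatri-Rao product. Thus $\mathcal F$ has TT rank at most $R$, and every bound in terms of $\mathrm{OPT}_R$ also holds against CP approximations.

Our outputs are built from matrices $U_n\in\mathbb R^{r_{n-1}I\times r_n}$ with orthonormal columns, where $r_0=1$ and $r_n\le r$. Set

$$\Phi_0=1,\qquad \Phi_n=\bar\Phi_{n-1}U_n,\qquad P_n=\mathrm{Id}-U_nU_n^T. \tag{1}$$

Each $\Phi_n$ has orthonormal columns. A tensor $\mathcal M$ with $M_{[N-1]}=\Phi_{N-1}G$ has TT rank at most $r$. It is stored through its *cores* $U_1,\dots,U_{N-1},G$.

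### 2.2 Error on most entries

**Definition 3 (Trimmed error).** The quantity $\mathrm{err}_\delta(\mathcal M)$ is the sum of the squared entries of $\mathcal X-\mathcal M$ after the $\lfloor\delta I^N\rfloor$ largest of them are deleted.

Only the error of the output is trimmed. The benchmark $\mathrm{OPT}_R$ always counts all entries.

## 3 Related Works

**Sampled ALS:** One CP update has $(1+\epsilon)$ relative error with about $R^{N-1}/\epsilon$ rows under implicit sampling (Larsen & Kolda, 2022; Anonymous, n.d.). About $R/\epsilon$ rows suffice under exact leverage score sampling (Bharadwaj et al., 2023).

**Algorithms with access to the whole tensor:** TT-SVD returns rank $R$ with squared error at most $(N-1)\mathrm{OPT}_R$ (Oseledets, 2011). For $(1+\epsilon)$ relative error, Song et al. (2019) use CP rank $O((R/\epsilon)^{N-1})$ at fixed $N$. Mahankali et al. (2024) use TT rank $O(NR/\epsilon)$ up to a logarithm. Like our algorithm, theirs carries a sketch from one mode to the next.

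Bakshi et al. (2025) and Cedillo Vayson de Pradenne & Cotler (2026) learn tensor trains from copies of a quantum state, with additive error. The latter work also compresses a tensor train to a rank independent of $N$ while approximately preserving its overlaps with low-rank trains.

**Algorithms that read few entries:** TT-cross (Oseledets & Tyrtyshnikov, 2010) builds a tensor train from selected fibers. Its error bounds assume maximum volume pivots (Savostyanov, 2014) or depend on the conditioning of the selected submatrices (Qin et al., 2022). Uniform sampling has been analyzed under incoherence (Chiu & Demanet, 2013; Hayes et al., 2026).

The closest result without assumptions of this kind is the learning algorithm for multiplicity automata of Beimel et al. (2000). It recovers a tensor of exactly low TT rank on all but a $\delta$ fraction of the entries, in polynomial time. This corresponds to the case $\mathrm{OPT}_R=0$ of our problem.

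**Comparison with this work:** To our knowledge, Theorem 5 is the first relative error guarantee for arbitrary tensors whose sample size and running time are polynomial in $N$. Table 1 summarizes the comparison.

| Approach | Entries read | Output | Squared error guarantee |
|---|---|---|---|
| KRVS | about $IR^{N-1}/\epsilon$ per update | CP rank $R$ | $1+\epsilon$, for one update |
| TT-SVD | all | TT rank $R$ | factor $N-1$ |
| Mahankali et al. | all nonzeros | TT rank $\tilde O(NR/\epsilon)$ | factor $1+\epsilon$ |
| Beimel et al. | polynomial | automaton | zero on most entries, if $\mathrm{OPT}_R=0$ |
| **Theorem 2** | all | TT rank $r$ | factor $c$, in expectation |
| **Theorem 5** | polynomial, linear in $I$ | TT rank $r$ | factor $(1+\epsilon)c$ on most entries, in expectation |

Table 1: Guarantees at target rank $R$. Here $c=R+1$ for $r=R$, and $c\le1+\epsilon$ for $r=R+\lceil R/\epsilon\rceil$.

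## 4 Peeled Volume Sampling (PVS)

### 4.1 Review of volume sampling

Size $r$ *volume sampling* on a matrix $A$ chooses a set $S$ of $\min(r,\operatorname{rank}A)$ columns with probability proportional to $\mathrm{vol}(S)=\det(A_S^TA_S)$. It can be carried out in polynomial time (Deshpande & Rademacher, 2010). Let $P_S$ be the orthogonal projector onto the orthogonal complement of the chosen columns.

Suppose that $A=F+E$ with $\operatorname{rank}F\le R$. Then $\mathbb E\|P_SA\|^2\le c\|E\|^2$. This is due to Deshpande et al. (2006) for $r=R$, and to Guruswami & Sinop (2012) in general. Applying it at every mode would pay for the same noise $N-1$ times.

### 4.2 Our Contribution

#### 4.2.1 Charging the error to the discarded noise

The next lemma replaces $E$ by $P_SE$ in the classical bound. The spectral estimate in its proof is related to known formulas for the expected residual of volume sampling (Belhadji et al., 2020).

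**Lemma 1.** *Let $A=F+E$ with $\operatorname{rank}F\le R\le r$. Under size $r$ volume sampling on $A$,*

$$\mathbb E\|P_SA\|^2\le c\,\mathbb E\|P_SE\|^2 .$$

*Proof.* If $\operatorname{rank}A\le r$, the left side is zero. Otherwise put $\Sigma=AA^T$, and let $\sigma_j(\Sigma)$ be the $j$th elementary symmetric function of its eigenvalues. Then $\sigma_j(\Sigma)=\sum_{|S|=j}\mathrm{vol}(S)$. Adding a column $v$ to $S$ multiplies the volume by $\|P_Sv\|^2$. Hence

$$\mathbb E\|P_SA\|^2=(r+1)\theta,\qquad \theta:=\sigma_{r+1}(\Sigma)/\sigma_r(\Sigma).$$

Appending the column $\sqrt t\,v$ to $A$ shows that, for $t\ge0$,

$$\sigma_{r+1}(\Sigma+tvv^T)=\sigma_{r+1}(\Sigma)+t\,\sigma_r(\Sigma)\,\mathbb E\|P_Sv\|^2 .$$

Both sides are polynomials in $t$, so the identity also holds at $t=-1$. If $v=Au$ with $\|u\|=1$, then $\Sigma-vv^T$ is positive semidefinite and the left side is nonnegative. Therefore $\mathbb E\|P_SAu\|^2\le\theta$.

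Put $\Lambda=(\mathbb EP_S)^{1/2}$. We have shown that $\|\Lambda A\|^2=(r+1)\theta$ and $\|\Lambda A\|_2^2\le\theta$. Since $\Lambda F$ has rank at most $R$, the Eckart-Young theorem gives

$$\mathbb E\|P_SE\|^2=\|\Lambda A-\Lambda F\|^2\ge(r+1)\theta-R\theta .\qquad\square$$

Noise that is discarded at one mode is absent at later modes. This gives the result for a fully accessible tensor.

**Theorem 2 (Full access).** *For $n=1,\dots,N-1$, let $U_n$ be an orthonormal basis of the span of a size $r$ volume sample of the columns of $\bar\Phi_{n-1}^TX_{[n]}$. Define $\mathcal M$ by $M_{[N-1]}=\Phi_{N-1}\Phi_{N-1}^TX_{[N-1]}$. Then $\mathbb E\|\mathcal X-\mathcal M\|^2\le c\cdot\mathrm{OPT}_R$ for every $R\le r$.*

*Proof.* For any tensor $\mathcal Y$, Pythagoras' theorem gives

$$\|P_n\bar\Phi_{n-1}^TY_{[n]}\|^2=\|\Phi_{n-1}^TY_{[n-1]}\|^2-\|\Phi_n^TY_{[n]}\|^2 .$$

Let $\mathcal F$ be optimal and $\mathcal E=\mathcal X-\mathcal F$. The sum of these terms over $n$ equals $\|\mathcal X-\mathcal M\|^2$ for $\mathcal Y=\mathcal X$. It is at most $\|\mathcal E\|^2$ for $\mathcal Y=\mathcal E$. Apply Lemma 1 to each term, conditionally on the earlier steps. $\square$

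#### 4.2.2 Sampling algorithm for columns

An unfolding can have exponentially many columns, of which we can see only a small pool. A volume sample from the pool may consist of a few columns that hold most of its noise. Lemma 1 then charges the error to those columns, and says little about unseen ones. PVS avoids this by drawing several disjoint volume samples and using a random one.

> **Algorithm 1: PVS$(A,r,k,m)$**
>
> 1. Draw a pool of $k$ columns of $A$, independently and uniformly. Draw $t$ uniformly from $\langle m\rangle$.
> 2. For $j=1,\dots,t$, draw a size $r$ volume sample $S_j$ from the positions still in the pool, and remove those positions.
> 3. Return an orthonormal basis $U$ of the span of the columns in $S_t$.

**Theorem 3.** *Let $A$ have columns $a(y)$, $y\in\Gamma$. Let $U$ be the output of Algorithm 1 and $P=\mathrm{Id}-UU^T$. There is a function $w:\Gamma\to[0,1]$, determined by $A$ and the random choices of the algorithm, such that*

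$$\mathbb E\,\frac1{|\Gamma|}\sum_y(1-w(y))\le\frac{mr}{k}. \tag{2}$$

*Moreover, whenever $A=F+E$ with $\operatorname{rank}F\le R\le r$,*

$$\mathbb E\|PA\|_w^2\le c\,\mathbb E\|PE\|_w^2+\frac cm\|E\|^2. \tag{3}$$

*Proof.* Let $y_1,\dots,y_k$ be the pool, and consider an enlarged pool with a further column $y_0$ in position $0$. Fix these columns and $t$. For a history $h=(S_1,\dots,S_t)$ that avoids position $0$, let $p(h)$ and $p^+(h)$ be its probabilities on the original and enlarged pools.

We claim that $p^+(h)\le p(h)$. Consider one step after identical earlier choices. If the sample sizes on the two pools agree, a set avoiding $0$ has the same volume in both, and the enlarged pool has a normalizing constant at least as large. If the sizes differ, the remaining original columns have rank less than $r$, and $a(y_0)$ is outside their span. Every sample of positive volume from the enlarged pool then contains $0$. This proves the claim.

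For the realized history $h$, define $w(y)=p^+(h)/p(h)$ with $y_0=y$. Let $\mathbb E^+$ denote expectation for a run on $k+1$ independent uniform columns. Let $J_t$ be the set of positions left after step $t$ of that run. For any nonnegative function $g$,

$$\mathbb E\,\frac1{|\Gamma|}\sum_y w(y)g(P,y)=\mathbb E^+\big[\mathbf 1\{0\in J_t\}\,g(P,y_0)\big]=\frac1{k+1}\,\mathbb E^+\sum_{j\in J_t}g(P,y_j). \tag{4}$$

The first equality is a change of measure, and the second uses the symmetry among positions. Taking $g=1$ proves (2), since at most $mr$ positions are removed.

Let $e(y)$ denote the columns of $E$. Condition on the enlarged pool, on $t$ and on $S_1,\dots,S_{t-1}$. Lemma 1, applied to the columns in $J_{t-1}=J_t\cup S_t$, gives after averaging

$$\mathbb E^+\sum_{j\in J_t}\|Pa(y_j)\|^2\le c\,\mathbb E^+\sum_{j\in J_t}\|Pe(y_j)\|^2+c\,\mathbb E^+\sum_{j\in S_t}\|e(y_j)\|^2 .$$

We may generate all of $S_1,\dots,S_m$ before drawing $t$. These sets are disjoint, so the last expectation is at most

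$$\frac1m\,\mathbb E^+\sum_{j=0}^k\|e(y_j)\|^2=\frac{(k+1)\|E\|^2}{m|\Gamma|}.$$

Multiplying by $|\Gamma|/(k+1)$ and using (4) proves (3). $\square$

The use of one extra exchangeable sample follows the analysis of uniform sampling by Cohen et al. (2015).

#### 4.2.3 Sampling algorithm for rows

Rows are handled by ordinary leverage score sampling (Drineas et al., 2006). Let $W$ have $d$ orthonormal columns, where $1\le d\le2r$, and put $\kappa=(1-1/N)^{-1}$.

The procedure $\mathrm{Rows}(W,K)$ draws $K$ row indices independently with probabilities $q_i=\|W_{(i,:)}\|^2/d$. It forms the matrix $S$ that selects these rows and scales row $i$ by $(Kq_i)^{-1/2}$. It repeats the draw until $W^TS^TSW\succeq\kappa^{-1}\mathrm{Id}$.

**Lemma 4.** *Let $K\ge4rN^2\ln(2rN)$. Each attempt succeeds with probability at least $1/\kappa$. The returned matrix satisfies $\|(SW)^\dagger\|_2^2\le\kappa$, and $\mathbb E\|Sv\|^2\le\kappa\|v\|^2$ for every fixed $v$. If $W^Tv=0$, then*

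$$\mathbb E\|(SW)^\dagger Sv\|^2\le\frac{16r}{K}\|v\|^2 .$$

*Proof.* In one attempt, $W^TS^TSW$ has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm $d/K$. For such a sum, the matrix Chernoff bound (Tropp, 2012) gives $\Pr[\lambda_{\min}\le1-s]\le d\exp(-s^2K/(2d))$. At $s=1/N$ this is at most $1/N$. Conditioning on success therefore increases the expectation of a nonnegative variable by a factor of at most $\kappa$.

In one attempt, $\mathbb E\|Sv\|^2\le\|v\|^2$. If $W^Tv=0$, then $W^TS^TSv$ is a sum of independent centered vectors, and its second moment is at most $(d/K)\|v\|^2$. On success, $\|(SW)^\dagger Sv\|\le\kappa\|W^TS^TSv\|$. The last claim follows from $\kappa^3d\le16r$. $\square$

## 5 PVS based Fast Tensor Approximation

### 5.1 Algorithm for tensor approximation

The sweep in Theorem 2 multiplies by $\Phi_n^T$, which involves every prefix. Algorithm 2 replaces $\Phi_n^T$ by $C_nT_n$, where $T_n$ selects and scales $K$ prefixes and $C_n$ is a small matrix. For $\epsilon,\delta\in(0,1)$, set

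$$\gamma=\frac\epsilon{32},\quad m=\Big\lceil\frac N\gamma\Big\rceil,\quad k=\Big\lceil\frac{2Nmr}{\gamma\delta}\Big\rceil,\quad K=\Big\lceil rN^2\max\Big\{\frac{144}{\gamma^2},\,4\ln(2rN)\Big\}\Big\rceil. \tag{5}$$

> **Algorithm 2: TT-PVS**
>
> **Data:** entry access to $\mathcal X$, and parameters $r,\epsilon,\delta$.
> **Result:** a tensor train $\mathcal M$ of rank at most $r$.
>
> Set $T_0=C_0=1$. For $n=1,\dots,N-1$:
>
> 1. Define, without forming them, $Z_n=\bar T_{n-1}X_{[n]}$ and $A_n=\bar C_{n-1}Z_n$.
> 2. $U_n\leftarrow\mathrm{PVS}(A_n,r,k,m)$ and, independently, $V_n\leftarrow\mathrm{PVS}(Z_n,r,k,1)$.
> 3. $H_n\leftarrow U_n^T\bar C_{n-1}$. Let $W_n$ be an orthonormal basis of the column space of $[V_n\ \ H_n^T]$. If that space is zero, take any unit vector.
> 4. $S_n\leftarrow\mathrm{Rows}(W_n,K)$.
> 5. $T_n\leftarrow S_n\bar T_{n-1}$ and $C_n\leftarrow H_nW_n(S_nW_n)^\dagger$.
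>
> Return the cores $U_1,\dots,U_{N-1}$ and $C_{N-1}T_{N-1}X_{[N-1]}$.

The basis $V_n$ is not part of the output. Earlier steps may have made very large errors on a few entries, and row sampling could spread these errors to other entries. Including $V_n$ in $W_n$ makes row sampling exact on the span of $V_n$. On most suffixes, the sampling error is then controlled by the noise alone.

### 5.2 Accuracy and Runtime Complexity of TT-PVS

**Theorem 5 (Relative error of TT-PVS).** *Let $\mathcal X$ be any real tensor. Algorithm 2 reads*

$$O\!\left(\frac{N^5r^2I\log(rN)}{\epsilon^4\delta}\right)$$

*entries, and its expected running time is polynomial in $N,I,r,1/\epsilon,1/\delta$. There is a random set $B$ of entries, determined by $\mathcal X$ and the run, such that $\mathbb E|B|\le\delta I^N$ and, for every $R\le r$,*

$$\mathbb E\sum_{x\notin B}\big(\mathcal X(x)-\mathcal M(x)\big)^2\le(1+\epsilon)\,\frac{r+1}{r+1-R}\,\mathrm{OPT}_R .$$

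The proof uses two lemmas. The first decomposes the error, and the second bounds the total noise discarded.

Fix any $\mathcal F$ of TT rank at most $R$, and put $\mathcal E=\mathcal X-\mathcal F$ and $\eta=\|\mathcal E\|$. For a fixed tensor $\mathcal Y$, write

$$Z_n^Y=\bar T_{n-1}Y_{[n]},\qquad A_n^Y=\bar C_{n-1}Z_n^Y,$$

where $T_{n-1}$ and $C_{n-1}$ come from the run on $\mathcal X$. Both $Z_n^F$ and $A_n^F$ have rank at most $R$. Recall $\Phi_n$ and $P_n$ from (1), and define

$$Q_n=\mathrm{Id}-V_nV_n^T,\qquad \Xi_n=C_nS_n(\mathrm{Id}-W_nW_n^T).$$

For a matrix $D$ with rows and columns indexed by the suffixes at step $n$, let $\mathcal P_n(D)$ and $\mathcal S_n(D)$ be the tensors whose $n$th unfoldings are

$$\bar\Phi_{n-1}P_nA_nD\qquad\text{and}\qquad\Phi_n\Xi_nZ_nD,$$

respectively. They represent the projection error and the sampling error. Sums over $n$ run from $1$ to $N-1$.

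**Lemma 6.** *The following hold.*

*(a) $\|C_n\|_2^2\le3$. For every fixed $\mathcal Y$, $\mathbb E\|Z_n^Y\|^2\le3\|\mathcal Y\|^2$ and $\mathbb E\|A_n^Y\|^2\le9\|\mathcal Y\|^2$.*

*(b) If a matrix $Y$ is determined before $S_n$ is drawn, then $\mathbb E\|\Xi_nY\|^2\le\frac{\gamma^2}{3N^2}\,\mathbb E\|Q_nY\|^2$.*

*(c) For every $\mathcal Y$, $C_nT_nY_{[n]}=U_n^TA_n^Y+\Xi_nZ_n^Y$.*

*(d) $\mathcal X-\mathcal M=\sum_n\big(\mathcal P_n(\mathrm{Id})-\mathcal S_n(\mathrm{Id})\big)$.*

*(e) For any $D_1,\dots,D_{N-1}$, the tensors $\mathcal P_n(D_n)$ are mutually orthogonal.*

*Proof.* (a) By Lemma 4, each step multiplies $\|C_n\|_2^2$ and $\mathbb E\|T_nY_{[n]}\|^2$ by at most $\kappa$. Also $\kappa^{N-1}<3$.

(b) We have $\Xi_n=H_nW_n(S_nW_n)^\dagger S_n(\mathrm{Id}-W_nW_n^T)$ and $\|H_n\|_2^2\le3$. The span of $W_n$ contains that of $V_n$. Lemma 4 therefore gives the bound with coefficient $48r/K\le\gamma^2/(3N^2)$.

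(c) The matrix $S_nW_n$ has full column rank, and $H_nW_nW_n^T=H_n$. Hence $C_nS_nW_nW_n^T=H_n$, that is, $C_nS_n=H_n+\Xi_n$. Multiply on the right by $Z_n^Y$.

(d) Let $\mathcal M_n$ have $n$th unfolding $\Phi_nC_nT_nX_{[n]}$. Then $\mathcal M_0=\mathcal X$ and $\mathcal M_{N-1}=\mathcal M$. The $n$th unfolding of $\mathcal M_{n-1}$ is $\bar\Phi_{n-1}A_n$. By (c), $\mathcal M_{n-1}-\mathcal M_n=\mathcal P_n(\mathrm{Id})-\mathcal S_n(\mathrm{Id})$. Sum over $n$.

(e) The columns of the $n$th unfolding of $\mathcal P_n(D_n)$ are orthogonal to the span of $\Phi_n$, because $\Phi_n^T\bar\Phi_{n-1}P_n=U_n^TP_n=0$. For $n'>n$, the matrix $\bar\Phi_{n'-1}$ has $\Phi_n\otimes\mathrm{Id}$ as a left factor. So the columns of the $n$th unfolding of $\mathcal P_{n'}(D_{n'})$ lie in the span of $\Phi_n$. $\square$

**Lemma 7.** *Put $\tau_n=\mathbb E\|P_nA_n^E\|^2+\frac1m\mathbb E\|A_n^E\|^2$. Then $\sum_n\tau_n\le(1+16\gamma)\eta^2$.*

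*Proof.* Let $b_n=\mathbb E\|C_nT_nE_{[n]}\|^2$, so that $b_0=\eta^2$ and $b_{n-1}=\mathbb E\|A_n^E\|^2$. Parts (a) and (b) of Lemma 6 give

$$\mathbb E\|U_n^TA_n^E\|^2\le9\eta^2,\qquad \mathbb E\|\Xi_nZ_n^E\|^2\le\gamma^2\eta^2/N^2 .$$

By part (c) and the Cauchy-Schwarz inequality,

$$b_n\le\mathbb E\|U_n^TA_n^E\|^2+\frac{7\gamma\eta^2}N=b_{n-1}-\mathbb E\|P_nA_n^E\|^2+\frac{7\gamma\eta^2}N .$$

Summing gives $\sum_n\mathbb E\|P_nA_n^E\|^2\le(1+7\gamma)\eta^2$. The remaining terms add up to at most $9N\eta^2/m\le9\gamma\eta^2$. $\square$

**Proof of Theorem 5.**

*Cost.* Each row of $T_n$ has one nonzero entry, so $T_n$ is stored as a list of at most $K$ prefixes and weights. A column of $Z_n$ or $A_n$ requires at most $KI$ entries of $\mathcal X$. Each step uses $2k$ columns, and the last core uses $KI$ entries. The total is at most $2NkKI$, which gives the stated bound. All other operations involve matrices of polynomial size, and each call to Rows makes at most two attempts in expectation.

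*The excluded set.* Conditionally on the earlier steps, apply Theorem 3 to the two calls of PVS at step $n$. Let $w_n$ and $w_n'$ be the resulting weights. Call a suffix $y$ *good at step $n$* if $w_n(y)\ge1-\gamma$ and $w_n'(y)\ge1/2$. Let $D_n$ be the diagonal projector onto the good suffixes. It is determined before $S_n$ is drawn, and it does not depend on $\mathcal F$ or $R$.

By (2) and Markov's inequality, the conditional expected fraction of suffixes that are not good is at most

$$\frac{mr}{k\gamma}+\frac{2r}k\le\frac\delta N. \tag{6}$$

Let $B$ consist of the entries whose suffix fails to be good at some step. Then $\mathbb E|B|\le\delta I^N$. By Lemma 6(d), outside $B$ the tensor $\mathcal X-\mathcal M$ agrees with

$$\mathcal R=\sum_n\mathcal P_n(D_n)-\sum_n\mathcal S_n(D_n).$$

It suffices to bound $\mathbb E\|\mathcal R\|^2$.

*Projection errors.* By (3),

$$(1-\gamma)\,\mathbb E\|P_nA_nD_n\|^2\le\mathbb E\|P_nA_n\|_{w_n}^2\le c\,\tau_n .$$

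Lemma 6(e), Lemma 7 and $\gamma\le1/32$ give

$$\mathbb E\Big\|\sum_n\mathcal P_n(D_n)\Big\|^2\le\frac{1+16\gamma}{1-\gamma}\,c\eta^2\le(1+9\gamma)^2c\eta^2 .$$

*Sampling errors.* By (3) with $m=1$,

$$\mathbb E\|Q_nZ_nD_n\|^2\le2\,\mathbb E\|Q_nZ_n\|_{w_n'}^2\le4c\,\mathbb E\|Z_n^E\|^2\le12c\eta^2 .$$

Lemma 6(b) then gives $\mathbb E\|\mathcal S_n(D_n)\|^2\le4c\gamma^2\eta^2/N^2$.

Minkowski's inequality combines the two estimates:

$$(\mathbb E\|\mathcal R\|^2)^{1/2}\le(1+11\gamma)\sqrt c\,\eta\le\sqrt{(1+\epsilon)c}\;\eta. \tag{7}$$

Taking $\mathcal F$ optimal completes the proof. $\square$

The next corollary replaces the expectations by a high probability bound.

**Corollary 8.** *Let $\mathcal X$ be any real tensor, $R\le r$ and $\epsilon,\delta,p\in(0,1)$. From $I\cdot\mathrm{poly}(N,r,1/\epsilon,1/\delta,\log(1/p))$ entries, and in expected polynomial time, one can compute a tensor train $\mathcal M$ of rank at most $r$ such that, with probability at least $1-p$,*

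$$\mathrm{err}_\delta(\mathcal M)\le(1+\epsilon)^2c\cdot\mathrm{OPT}_R .$$

*Proof.* Run Algorithm 2 with $\epsilon\delta/16$ in place of $\delta$. By Markov's inequality, the error outside $B$ exceeds $(1+\epsilon)^2c\cdot\mathrm{OPT}_R$ with probability at most $1-\epsilon/2$. Also, $|B|>\delta I^N/4$ with probability at most $\epsilon/4$. Among $J=\lceil4\epsilon^{-1}\ln(2/p)\rceil$ independent runs, some run avoids both events with probability at least $1-p/2$.

It remains to select an output. If $I^N<4/\delta$, read all entries and compare the trimmed errors exactly.

Otherwise, evaluate every output on $\lceil8\delta^{-2}\ln(4J/p)\rceil$ fresh uniform entries. For a given output, let $q$ be the quantile function of its squared error at a uniform entry, and put $\ell_\alpha=\int_0^{1-\alpha}q(u)\,du$. Let $\hat q$ and $\hat\ell_\alpha$ be the empirical versions. Select the output with the smallest $\hat\ell_{\delta/2}$.

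An empirical distribution function from $s$ samples deviates by more than $t$ with probability at most $2e^{-2st^2}$ (Massart, 1990). So, with probability at least $1-p/2$, all $J$ empirical distribution functions are within $\delta/4$ of the true ones. Then $q(u)\le\hat q(u+\delta/4)$ and $\hat q(u)\le q(u+\delta/4)$. Since the errors are nonnegative, every output satisfies

$$\ell_{3\delta/4}\le\hat\ell_{\delta/2}\le\ell_{\delta/4}.$$

The selected output therefore has $I^N\ell_{3\delta/4}\le(1+\epsilon)^2c\cdot\mathrm{OPT}_R$. Finally, $\mathrm{err}_\delta\le I^N\ell_{3\delta/4}$, because $\lfloor\delta I^N\rfloor\ge3\delta I^N/4$. $\square$

After rescaling $\epsilon$, TT rank $O(R/\epsilon)$ gives $\mathrm{err}_\delta(\mathcal M)\le(1+\epsilon)\mathrm{OPT}_R$.

**Remark 1.** For fixed $N$, expanding this tensor train gives CP rank $O((R/\epsilon)^{N-1})$. This is the rank obtained by Song et al. (2019). Their bound concerns the full error and uses every nonzero entry. Ours concerns the trimmed error and uses a number of entries linear in $I$.

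### 5.3 Accuracy on all entries

**Definition 4 (Coherence).** A tensor $\mathcal F$ has coherence at most $\mu$ if, for $1\le n\le N-1$, every column leverage score of $F_{[n]}$ is at most $\mu/I^{N-n}$.

For a CP tensor, it is enough that the row leverage scores of $A^{(n+1)}\odot\dots\odot A^{(N)}$ obey this bound. The coherence can be exponential in $N$. Theorem 5 does not depend on it.

**Theorem 9.** *Let $\mathcal M$ be the output of Algorithm 2, and let $R\le r$.*

*(a) If every entry of $\mathcal X$ has absolute value at most $\beta$, then*

$$(\mathbb E\|\mathcal X-\mathcal M\|^2)^{1/2}\le\sqrt{(1+\epsilon)c\cdot\mathrm{OPT}_R}+4\beta\sqrt{\delta I^N}.$$

*(b) Let $\mathcal X$ be arbitrary, and let $\mathcal F$ have TT rank at most $R$ and coherence at most $\mu$. There is an event $\mathsf G$ of probability at least $1-64\mu\delta/\epsilon$ such that*

$$\mathbb E\big[\mathbf 1_{\mathsf G}\|\mathcal X-\mathcal M\|^2\big]\le(1+\epsilon)\,c\,\|\mathcal X-\mathcal F\|^2 .$$

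*Proof.* (a) Put $D_n'=\mathrm{Id}-D_n$. By Lemma 6(d),

$$\mathcal X-\mathcal M=\mathcal R+\sum_n\mathcal P_n(D_n')-\sum_n\mathcal S_n(D_n').$$

Let $\mathcal O$ be the all-ones tensor. Entrywise, $|Z_n|\le\beta|Z_n^O|$, and all columns of $Z_n^O$ are equal. The bound (6) holds conditionally on the earlier steps, which determine $Z_n^O$. So Lemma 6(a) gives

$$\mathbb E\|Z_nD_n'\|^2\le3\beta^2\delta I^N/N .$$

By Lemma 6(a) and (e), the first sum has root mean square norm at most $3\beta\sqrt{\delta I^N}$. By Lemma 6(b), that of the second sum is at most $\gamma\beta\sqrt{\delta I^N}$. Add (7) with $\mathcal F$ optimal.

(b) Let $u_n$ and $u_n'$ be the averages of $1-w_n$ and $1-w_n'$ over the suffixes. Let $\mathsf G_n$ be the event $\mu\max(u_n,u_n')\le\gamma^2/2$, and put $\mathsf G=\bigcap_n\mathsf G_n$. By (2) and (5), $\mathbb E\sum_n(u_n+u_n')\le\gamma\delta$. Markov's inequality gives $\Pr[\mathsf G]\ge1-2\mu\delta/\gamma$, as required.

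Fix $n$ and drop it from the subscripts. For any matrix $L$, coherence bounds the squared norm of each column of $LF_{[n]}$ by $\mu I^{n-N}\|LF_{[n]}\|^2$. On $\mathsf G_n$ this gives $\|PA^F\|_{1-w}^2\le\frac{\gamma^2}2\|PA^F\|^2$. Hence

$$\|PA^F\|_{1-w}\le\gamma\|PA^F\|_w\le\gamma\big(\|PA\|_w+\|PA^E\|_w\big).$$

Put $s^2=\|PA\|_w^2+\|PA^E\|_{1-w}^2$. On $\mathsf G_n$, the triangle inequality gives

$$\|PA\|\le s+\|PA^F\|_{1-w}\le(1+\gamma)s+\gamma\|PA^E\| .$$

By (3) and $c\ge1$, both $\mathbb Es^2$ and $\mathbb E\|PA^E\|^2$ are at most $c\tau_n$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathsf G_n}\|P_nA_n\|^2\big]\le(1+2\gamma)^2c\,\tau_n .$$

The same argument applies to $Q_nZ_n$, with weight $w_n'$ and $m=1$. It gives

$$\mathbb E\big[\mathbf 1_{\mathsf G_n}\|Q_nZ_n\|^2\big]\le(1+2\gamma)^2\cdot6c\eta^2\le12c\eta^2 .$$

The event $\mathsf G_n$ is determined before $S_n$ is drawn. Lemma 6(b), (d), (e) and Lemma 7 now yield

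$$\big(\mathbb E[\mathbf 1_{\mathsf G}\|\mathcal X-\mathcal M\|^2]\big)^{1/2}\le\big((1+2\gamma)(1+8\gamma)+2\gamma\big)\sqrt c\,\eta\le(1+13\gamma)\sqrt c\,\eta .$$

Since $(1+13\gamma)^2\le1+32\gamma=1+\epsilon$, the proof is complete. $\square$

## 6 Necessity of Excluding Entries

**Proposition 10.** *Let $I=2$ and $2^{-N-1}\le\delta<1/2$. Suppose that an algorithm reads at most $q$ entries and, for every tensor of CP rank one, returns $\mathcal M$ with $\mathrm{err}_\delta(\mathcal M)=0$ with probability at least $1/2$. Then $q\ge\frac1{4\delta}-1$.*

*Proof.* Choose $j\in\langle N\rangle$ with $\delta<2^{-j}\le2\delta$. Let $\mathcal X$ be the indicator that the first $j$ indices equal a uniformly random string. This tensor has CP rank one.

Fix the random choices of the algorithm, and consider the run in which every entry read is zero. For all but at most $q$ strings, the actual run is this one. Tensors from two different strings differ in more than $2\delta\cdot2^N$ entries, so the output of this run succeeds for at most one string. The success probability is therefore at most $(q+1)2^{-j}\le2\delta(q+1)$. $\square$

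Any relative error guarantee must give zero error on these inputs, since $\mathrm{OPT}_1=0$. The linear dependence on $1/\delta$ in Theorem 5 is therefore necessary. At $\delta=2^{-N-1}$ no entry is excluded, and $2^{N-1}-1$ entries must be read.

## 7 Conclusion

Polynomially many adaptively chosen entries of an arbitrary tensor suffice to compete, on most entries, with its best low-rank CP or TT approximation. The output is a tensor train, and neither its rank nor the approximation factor depends on the number of modes.

The results are theoretical and assume exact arithmetic. The exponents in the sample size have not been optimized, and no experiments are reported. Unbiased row sampling, as advocated for KRVS, may lower the dependence on $N$. We do not know whether a CP decomposition of rank exactly $R$ with $(1+\epsilon)$ trimmed error can be found in polynomial time for fixed $R$ and $\epsilon$.

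## References

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under double-blind review, n.d.

A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. *STOC*, 2025. arXiv:2411.04283.

A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.

A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. *NeurIPS*, 2023.

C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.

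D. Cheng, R. Peng, Y. Liu, and I. Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.

J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM Journal on Matrix Analysis and Applications*, 2013.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

D. Hayes, J.-M. Qiu, and T. Shi. An efficient projection enhanced interpolation based tensor train decomposition. arXiv:2602.07653, 2026.

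T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 2009.

B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 2022.

A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. *ITCS*, 2024. arXiv:2207.07417.

P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, 1990.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.

I. V. Oseledets and E. E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 2010.

Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, and Z. Zhu. Error analysis of tensor-train cross approximation. *NeurIPS*, 2022.

D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra and its Applications*, 2014.

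Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019. arXiv:1704.08246.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
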